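# A short proof of the error bound for one-shot path sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot path sampling estimates a curve of log normalizing constants from joint draws of a parameter and a continuous index. Yao, Cademartori, Vehtari, and Gelman (2025) bound the probability of a large uniform error by controlling the longest gap between the sampled indices. We give a shorter proof that uses only the expected sum of the squared gaps, which can be bounded by symmetry. Beyond a conditional bias and variance calculation, the argument needs only the inequalities of Markov and Bernoulli. It gives the stated bound at every sample size $S$, and it improves the near-consistency rate from $S^{-\delta}$, $\delta<1$, to $S^{-1}$. For least squares smoothing, it also identifies the error level above which the bound holds and below which it fails.

## 1. Introduction

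The one-shot path sampling estimator is easy to compute: sort joint draws $(\boldsymbol\theta,\lambda)$ by $\lambda$, apply the trapezoidal rule to the derivatives of the log density, and smooth the result. Two features complicate its analysis:

1. Each sampled $\lambda$ comes with a single $\boldsymbol\theta$, so the noise at a quadrature node does not shrink as the sample grows.

2. The nodes are random and may leave long stretches of the index set empty.

Theorem 1 of Yao et al. (2025) shows that the estimator is nevertheless nearly consistent. Our proof of that theorem controls both features through one number, the sum $Q$ of the squared gaps between the sampled $\lambda$. Given the nodes, the mean squared error is at most a constant times $Q$. The expectation of $Q$ is of order $1/S$, because at most two of $S+1$ exchangeable draws can be adjacent to a given point. Markov's inequality then gives an error probability of order $1/S$, and the bound we are asked to prove is never of smaller order than this.

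### 1.1. Previous work

Path sampling is due to Gelman and Meng (1998). Yao et al. (2020) proposed the adaptive, smoothed version. The only earlier proof of the error bound that we know is in Appendix B of Yao et al. (2025). It bounds the conditional bias and variance using $S$ times the square of the longest gap. It then partitions the index set at a scale tuned to the sample size and the error level, bounds the probability of an empty cell, and splits the second moment of the longest gap over a good and a bad event. We keep their conditioning on the nodes and their reduction to anchor points. The longest gap, the partition, and the splitting are not needed.

The pointwise rate for quadrature of this kind is known. Yakowitz et al. (1978) studied the noiseless trapezoidal rule at random nodes. Lewbel and Schennach (2007) proved root-$n$ consistency and asymptotic normality for a spacings estimator of the integral of a regression function. Holzmann and Meister (2024) analyze multivariate analogues through conditional mean squared error. Moments of spacings are classical (Pyke, 1965), and exchanging a fresh draw with the sample points is a standard device in nearest neighbor theory (Stone, 1977). Our contribution is to show that these elementary ideas suffice for the full uniform, finite-sample bound. The proof invokes no result from these papers.

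For uniform consistency of a different estimator of a normalizing function, based on umbrella sampling, see Papaspiliopoulos et al. (2026).

### 1.2. Outline

Section 2 defines the estimator. Section 3 states the theorem and compares it with the original wording, and Section 4 discusses its scope. Appendix A contains the entire proof. Appendix B, which the proof does not use, examines the range of the tolerance parameter.

## 2. Estimates of the log normalizing function

Let $q(\boldsymbol\theta;\lambda)$ be unnormalized densities indexed by an interval $\Lambda$. Fix $\lambda_0\in\Lambda$ and put

$$z(\lambda)=\int q(\boldsymbol\theta;\lambda)\,d\boldsymbol\theta,\qquad \zeta(\lambda)=\log\frac{z(\lambda)}{z(\lambda_0)}.$$

A joint density is *matched* to this family if $p(\boldsymbol\theta,\lambda)=p(\lambda)\,q(\boldsymbol\theta;\lambda)/z(\lambda)$ for some marginal density $p(\lambda)$. We write $\|\cdot\|$ for the supremum norm on $\Lambda$ and $|\cdot|$ for the Euclidean norm.

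**Path sampling.** As in Yao et al. (2025), we work throughout in the setting where $z$ can be differentiated under the integral sign, so that

$$\zeta(t)=\int_{\lambda_0}^{t}U(\lambda)\,d\lambda,\qquad U(\lambda)=\mathrm E\Big(\frac{\partial}{\partial\lambda}\log q(\boldsymbol\theta;\lambda)\,\Big|\,\lambda\Big).$$

**The one-shot estimate.** Sort $S$ joint draws so that $\lambda_{(1)}<\dots<\lambda_{(S)}$. They cut $\Lambda$ into $S+1$ *gaps*, whose lengths from left to right are $\Delta_0,\dots,\Delta_S$. With $\widehat U_i=\frac{\partial}{\partial\lambda}\log q(\boldsymbol\theta_{(i)};\lambda_{(i)})$, the unsmoothed estimate is

$$\widetilde\zeta(t)=\operatorname{sign}(t-\lambda_0)\sum_i\Delta_i\,\frac{\widehat U_i+\widehat U_{i+1}}{2},\tag{1}$$

where the sum runs over those $1\le i<S$ for which $[\lambda_{(i)},\lambda_{(i+1)}]$ lies between $\lambda_0$ and $t$.

**Smoothing.** The final estimate $\widehat\zeta$ is a regression of $\widetilde\zeta$ on a finite vector $g$ of kernel functions. A fixed set of kernels leaves an approximation error, and the theorem allows for it through a tolerance $\gamma$. We cover two ways of specifying $\gamma$. The first is the one used in the original proof. The second requires no assumption on the regression residuals.

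**(A) Tolerance from anchor points.** Fix anchors $t_1<\dots<t_A$ running from one end of $\Lambda$ to the other, with largest spacing $h$. Let $L>0$ be a Lipschitz constant for $\zeta$ and for all possible fits $\widehat\zeta$; one exists under the assumptions of Theorem 1. Suppose that the fit always satisfies $|\widehat\zeta(t_a)-\widetilde\zeta(t_a)|\le\epsilon_p$ at every anchor. Take any

$$\gamma\ge 2Lh+\epsilon_p.$$

**(B) Tolerance from the noiseless fit.** Suppose that the regression is by least squares, with each coefficient then clipped to $[-B,B]$. The regression points may be a fixed grid or the sampled $\lambda_{(i)}$. Let $\nu$ be the uniform distribution on these points. Then $\widehat\zeta=F(T)$, where

$$T=(G,b)=\int\big(gg^\top,\ g\widetilde\zeta\,\big)\,d\nu,\qquad F(G,b)=g^\top\operatorname{clip}(G^{+}b),$$

and $G^+$ is the pseudoinverse. Let $T^\circ$ be $T$ with $\widetilde\zeta$ replaced by $\zeta$. Its mean $T_*=(G_*,b_*)$ does not depend on $S$. Take any

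$$\gamma>\gamma_0:=\|F(T_*)-\zeta\|.$$

## 3. The error bound and its rate

We now state the theorem of Yao et al. (2025), together with the sharper intermediate bound from which we derive it.

**Theorem 1.** *Let $p(\boldsymbol\theta,\lambda)$ be matched to $q$, and suppose that:*

1. *$\Lambda$ is a compact interval, of length $D>0$.*
2. *The $S$ draws are independent, with density $p(\boldsymbol\theta,\lambda)$.*
3. *$U(\lambda)$ is continuously differentiable.*
4. *$v(\lambda)=\mathrm{Var}\big(\frac{\partial}{\partial\lambda}\log q(\boldsymbol\theta;\lambda)\mid\lambda\big)$ is continuous.*
5. *$\widehat\zeta$ is a regression on finitely many continuously differentiable kernels, with bounded coefficients.*

*Let $\gamma$ be a tolerance in the sense of either (A) or (B). Put $p_{\min}=\inf_\Lambda p(\lambda)$ and $c=D$. There is a constant $C>0$ such that, for all $S\ge1$, $\delta\in(0,1)$, and $\epsilon>\gamma$, with $\epsilon'=\epsilon-\gamma$,*

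$$\Pr\big(\|\widehat\zeta-\zeta\|\ge\epsilon\big)\le\frac C4\min\Big(1,\frac1{c\,p_{\min}S}\Big),\tag{2}$$

*and consequently*

$$\Pr\big(\|\widehat\zeta-\zeta\|\ge\epsilon\big)\le C\left(\frac{S^2}{\sqrt{\epsilon'}}\left[1-c\,p_{\min}\sqrt{\frac{\epsilon'}{S^{1+\delta}}}\right]_+^{S}+\frac{\epsilon'}{S^\delta}\right).\tag{3}$$

*Here $[x]_+=\max(x,0)$ and $1/0=\infty$. Under (A), and under (B) with a fixed grid, $C$ does not depend on the marginal $p(\lambda)$.*

Inequality (3) is the bound (19) of Yao et al. (2025). Inequality (2) strengthens their near-consistency corollary.

**Corollary 1.** *In the setting of Theorem 1, if $p_{\min}>0$, then $\Pr(\|\widehat\zeta-\zeta\|\ge\epsilon)=O(S^{-1})$ uniformly over $\epsilon>\gamma$.*

*Proof.* The right side of (2) is $O(S^{-1})$ and does not involve $\epsilon$. □

**Remarks**

1. The original statement writes only $\gamma\in(0,1)$. The remark after it identifies $\gamma$ with the smoothing error, and the proof specifies it as in (A). Some link to the smoother is necessary, since the statement is false for fixed kernels and arbitrary $\gamma$. Appendix B shows, for $p_{\min}>0$, that every $\gamma\in(0,1)$ satisfies (B) once enough cosine kernels are used. It also shows that the condition $\gamma>\gamma_0$ cannot be weakened.

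2. The original display has no positive part. Without it, the right side of (3) tends to $-\infty$ as $\epsilon\to\infty$ when $S=5$ and $p_{\min}>0$. Nothing is lost by inserting it. By assumption 5, the error never exceeds some constant $R\ge1$, so the probability is zero for $\epsilon>R$. For $\epsilon\le R$, lowering $c$ to $D/\sqrt R$ preserves (3) and makes the bracket nonnegative.

3. The Chebyshev bound (35) in the original proof contains a factor $(\epsilon')^{-2}$ that is absent from its conclusion (43). Keeping it would give the last term $1/(\epsilon'S^\delta)$. Our proof gives $\epsilon'/S^\delta$, as stated.

## 4. Discussion

### 4.1. The role of adaptation

Yao et al. (2025) use their bound to argue that adaptation should raise the smallest value of the marginal density. Inequality (2) makes this easy to read off. With a fixed grid, the marginal and the sample size enter only through $Dp_{\min}S$. This quantity is at most $S$, with equality for the uniform marginal.

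### 4.2. Scope and limitations

Under (B), the proof uses the fitting rule only through the continuity of $F$ at $T_*$. Clipping can therefore be replaced by any way of bounding the coefficients that has this property. Like the original theorem, ours concerns independent draws and a single iteration. It makes no claim about Markov chain output or the full adaptive loop.

## Appendix A. Proof of Theorem 1

*Proof.* An affine change of $\lambda$ leaves the estimates and tolerances unchanged, so take $\Lambda=[0,1]$. The marginal density then has infimum $m=c\,p_{\min}\le1$. Inequality (2) is trivial for $m=0$, so assume $m>0$ in Steps 1–3. Write $\boldsymbol\lambda=(\lambda_{(1)},\dots,\lambda_{(S)})$ and

$$Q=\sum_{i=0}^S\Delta_i^2\le1.$$

**Step 1: The gaps.** Fix $x\in(0,1)$ and let $\ell(x)$ be the length of the gap containing $x$. Given $\boldsymbol\lambda$, one further independent draw from $p(\lambda)$ lands in that gap with probability at least $m\,\ell(x)$. If it does, then among all $S+1$ draws it is the closest to $x$ on the left or the closest on the right. At most two draws have this property, so by exchangeability

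$$m\,\mathrm E\,\ell(x)\le\frac2{S+1}.$$

Since $Q=\int_0^1\ell(x)\,dx$, it follows that

$$\mathrm E\,Q\le\frac{2}{mS}.\tag{4}$$

**Step 2: The unsmoothed error.** Condition on $\boldsymbol\lambda$ and fix $t$. The $\widehat U_i$ are now independent, with means $U(\lambda_{(i)})$ and variances at most $\|v\|$. Up to sign, (1) is the average of $\sum_i\Delta_i\widehat U_i$ and $\sum_i\Delta_i\widehat U_{i+1}$. Each sum has variance at most $\|v\|Q$, hence so does their average.

For the bias, the trapezoidal rule applied to $U$ errs by at most $\|U'\|\Delta_i^2$ on gap $i$. The gaps used in (1) cover the interval between $\lambda_0$ and $t$ except for at most two end pieces. Each piece lies within a single gap and so has length at most $\sqrt Q$. The absolute bias is therefore at most $\|U'\|Q+2\|U\|\sqrt Q$. As $Q\le\sqrt Q$,

$$\mathrm E\big((\widetilde\zeta(t)-\zeta(t))^2\mid\boldsymbol\lambda\big)\le KQ\quad\text{for all }t,\qquad K=\|v\|+\big(\|U'\|+2\|U\|\big)^2.\tag{5}$$

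**Step 3: Smoothing.** We show that for some constant $C_0$,

$$\Pr\big(\|\widehat\zeta-\zeta\|\ge\gamma\big)\le\frac{C_0}{mS}.\tag{6}$$

This gives (2) with $C=4\max(1,C_0)$.

*Under (A).* Every point is within $h/2$ of an anchor, and $\widehat\zeta-\zeta$ is $2L$-Lipschitz. Hence

$$\|\widehat\zeta-\zeta\|\le Lh+\epsilon_p+\max_a|\widetilde\zeta(t_a)-\zeta(t_a)|.$$

An error of at least $\gamma$ thus forces $\sum_a(\widetilde\zeta(t_a)-\zeta(t_a))^2\ge(Lh)^2$. Markov's inequality with (4) and (5) gives (6), with $C_0=2AK/(Lh)^2$.

*Under (B).* The measure $\nu$ is determined by $\boldsymbol\lambda$, so (4) and (5) give

$$\mathrm E|T-T^\circ|^2\le\sup_\Lambda|g|^2\;\mathrm E\!\int(\widetilde\zeta-\zeta)^2d\nu\le\frac{2K\sup_\Lambda|g|^2}{mS}.$$

For a fixed grid, $T^\circ=T_*$. For the sampled points, $T^\circ$ is an average of $S$ independent bounded terms with mean $T_*$. In both cases $\mathrm E|T-T_*|^2\le K'/(mS)$, for a constant $K'$ independent of $S$ and $p(\lambda)$.

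The matrix $G$ is positive semidefinite with mean $G_*$, so it almost surely vanishes on the null space of $G_*$. We may therefore compute $G^+$ on the range of $G_*$. There $G_*$ is invertible, so $F$ is continuous at $T_*$. Because $\gamma>\gamma_0$, there is an $\eta>0$ such that $|T-T_*|<\eta$ implies $\|F(T)-\zeta\|<\gamma$. Markov's inequality gives (6), with $C_0=K'/\eta^2$. For a fixed grid, neither $T_*$ nor $\eta$ depends on $p(\lambda)$.

**Step 4: From (2) to (3).** Put $\rho=\min(1,1/(mS))$ and $y=\epsilon'/S^\delta$. It remains to check that

$$\frac{S^2}{\sqrt{\epsilon'}}\Big[1-m\sqrt{y/S}\Big]_+^S+y\ge\frac\rho4.$$

This is clear if $y\ge\rho/4$. Otherwise $\epsilon'=yS^\delta\le S$, so $S^2/\sqrt{\epsilon'}\ge1$, and also $m^2Sy\le1/4$. By Bernoulli's inequality, the first term is then at least $1-\sqrt{m^2Sy}\ge1/2\ge\rho/4$. □

## Appendix B. The range of the tolerance

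Throughout this appendix, $\Lambda=[0,1]$, $m=p_{\min}>0$, and the smoother is as in (B).

### B.1. Kernels attaining any tolerance

**Proposition 1.** *Use the kernels $\cos(\pi jt)$, $0\le j\le J$. Regress either at the sampled points or on the grid $(a-\frac12)/A$, $1\le a\le A$, with $A>J$. For every $\gamma>0$, we have $\gamma_0<\gamma$ if first $J$ and then $B$ are taken large enough.*

*Proof.* Let $\bar\nu=\mathrm E\,\nu$. Every $f$ in the span of the kernels satisfies

$$\|f\|^2\le(2J+1)\int_0^1f^2\,dt\le\frac{2J+1}{m}\int f^2\,d\bar\nu.$$

The first inequality is Cauchy–Schwarz in the orthonormal cosine basis. The second holds for the sampled points because $p(\lambda)\ge m$. It holds for the grid because the midpoint rule integrates $\cos(\pi kt)$ exactly for $0\le k<2A$.

Two integrations by parts show that the cosine coefficients of $\zeta$ are $O(j^{-2})$. Its $J$th partial sum $f_J$ therefore satisfies $\|\zeta-f_J\|=O(1/J)$. For large $B$, clipping is inactive at $T_*$, so $F(T_*)=\Pi\zeta$, where $\Pi$ is the orthogonal projection onto the span in $L^2(\bar\nu)$. Thus

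$$\gamma_0\le\|\Pi(\zeta-f_J)\|+\|\zeta-f_J\|\le\Big(\sqrt{(2J+1)/m}+1\Big)\|\zeta-f_J\|\longrightarrow0.\qquad\square$$

### B.2. Failure at and below the approximation error

**Proposition 2.** *If $\gamma<\gamma_0$, then (3) fails for every choice of $c,C>0$. It can also fail for every such choice when $\gamma=\gamma_0$.*

*Proof.* Step 3 shows that $T\to T_*$ in probability, and hence $\|\widehat\zeta-\zeta\|\to\gamma_0$ in probability. For fixed $\epsilon\in(\gamma,\gamma_0)$, the left side of (3) therefore tends to one, while the right side tends to zero.

For the second claim, take $\lambda_0=0$, a uniform marginal, and $q(\theta;\lambda)=\exp(\lambda-(\theta-\lambda)^2/2)$. Then $\zeta(t)=t$, and given $\boldsymbol\lambda$ the $\widehat U_i$ are independent normal variables with mean and variance one. Regress on the constant kernel $1$ over the grid $\{0,1\}$, with $B=1$. The fit is the constant $\widehat\beta=\operatorname{clip}(\widetilde\zeta(1)/2)$, and

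$$\|\widehat\zeta-\zeta\|=\tfrac12+\big|\widehat\beta-\tfrac12\big|,\qquad\gamma_0=\tfrac12.$$

The $S$ weights of the $\widehat U_i$ in $\widetilde\zeta(1)$ sum to $\lambda_{(S)}-\lambda_{(1)}$, which tends to one in probability. So $\widetilde\zeta(1)$ is conditionally normal with variance at least $(\lambda_{(S)}-\lambda_{(1)})^2/S$, and $\Pr(|\widehat\beta-\frac12|\ge S^{-2/3})\to1$.

Now take $\gamma=1/2$, $\epsilon'=S^{-2/3}$, and $\delta=1/4$. The left side of (3) tends to one. The right side is at most $C\big(S^{7/3}\exp(-cS^{1/24})+S^{-11/12}\big)$, which tends to zero. □
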